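# Relative error bounds and a phase transition for the misclassification probability of modified linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified linear discriminant analysis of Hyodo, Yamada, Himeno and Seo for two $p$-variate normal populations whose common covariance matrix $\Sigma$ is estimated on $n$ degrees of freedom. They showed that its expected probability of misclassification differs by $o(1)$ from a normal probability $\Phi(\xi_0)$. In their framework both numbers are typically exponentially close to 0 or 1. We give an explicit approximation whose *relative* error is $O(1/n+n/p)$. We assume that $n$ and $p/n$ are large, the sample sizes are comparable, the largest eigenvalue of $\Sigma$ is comparable to the average one, and the squared distance between the means is $O(\operatorname{tr}\Sigma/n)$. The bound holds when $\xi_0^2/n^2\le\frac14\log n+\frac12\log\log n-C$, which covers $p=O(n^3)$. If $\xi_0^2$ has exact order $p/n$ and $p\le e^n$, this range is sharp up to the additive constant. Beyond it, the smaller of the error probability and its complement is $\exp\{-(n^2/4)\log(p/n^{5/2})+O(n^2)\}$. If the estimated shrinkage weight is truncated at zero, the relative error bound holds with no upper limit on $p$.

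*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62E17, 60F10.

*Key words and phrases.* Expected probability of misclassification, relative error, saddlepoint approximation, shrinkage estimator.

## 1. Introduction

Suppose that an observation $x$ is to be assigned to $\Pi_1:N_p(\mu_1,\Sigma)$ or $\Pi_2:N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Independent training samples of sizes $N_1,N_2$ give means $\bar x_1,\bar x_2$ and a pooled covariance matrix $S$ on $n=N_1+N_2-2$ degrees of freedom. A symmetric matrix $A$ defines the rule that chooses $\Pi_1$ when

$$W(A)=d'Ay>0,\qquad d=\bar x_1-\bar x_2,\qquad y=x-\tfrac12(\bar x_1+\bar x_2).$$

Fisher's choice $A=S^{-1}$ is unavailable for $p>n$. Building on Ledoit and Wolf [10] and Xu et al. [17], Hyodo et al. [6] defined a modified linear discriminant analysis (MLDA) by $W^*=W(S^{*-1})$, where

$$S^*=\frac{\hat\beta\hat a_1I+\hat\alpha S}{\hat\alpha+\hat\beta},\qquad \hat\alpha=\hat a_2-\hat a_1^2,\qquad \hat\beta=\frac{\hat a_2+p\hat a_1^2}{n}.\tag{1}$$

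Here

$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{p(n-1)(n+2)}\Big\{\operatorname{tr}S^2-\frac{(\operatorname{tr}S)^2}{n}\Big\}$$

estimate the first two of the moments $a_i=\operatorname{tr}\Sigma^i/p$.

The expected probability of misclassification (EPMC) is $e(2|1)=\Pr(W^*\le0\mid x\in\Pi_1)$. The other error is symmetric, so we take $x\in\Pi_1$ throughout. Put $\delta=\mu_1-\mu_2$, $m=1/N_1+1/N_2$, $b=(N_1-N_2)/(2N_1N_2)$ and

$$u=\tfrac12\delta'\delta+b\operatorname{tr}\Sigma,\qquad v=\delta'\Sigma\delta+m\operatorname{tr}\Sigma^2,\qquad \xi_0=-u/\sqrt v.$$

With $\Phi$ the standard normal distribution function, the main theorem of [6] states that

$$|e(2|1)-\Phi(\xi_0)|\to0.\tag{2}$$

Its framework is $n\asymp p^\gamma$ with $1/2<\gamma<1$ and $\delta'\delta\asymp p/n$, where $N_1/N_2$, the largest eigenvalue $\lambda_1$ of $\Sigma$ and (by a standing condition) $a_1$ have positive finite limits. Error bounds are posed there as an open problem.

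Unless the two terms of $u$ nearly cancel, $|\xi_0|$ has order $\sqrt{p/n}$ in this framework. Then (2) says only that $e(2|1)$ tends to 0 or to 1, and it would remain true with $2\xi_0$ in place of $\xi_0$. To find the size of the EPMC, one has to control the relative error.

The closest results known to us concern absolute errors. For $p<n$, Fujikoshi [4] gave error bounds for Fisher's rule, and Kubokawa et al. [8] gave second-order expansions for ridge-type rules. For $p$ proportional to $n$, Dobriban and Wager [2] and Wang and Jiang [15] found the limiting error of ridge rules. Zhang et al. [18] approximated their conditional error within $n^{-1/2+\epsilon}$ with high probability, for a fixed ridge and a bounded Mahalanobis distance. Watanabe et al. [16] treated the Euclidean distance rule, and Hyodo [5] treated a different ridge rule with $n=O(p^\gamma)$, $\gamma<1/2$. An absolute approximation of this kind does not determine an exponentially small EPMC.

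Under conditions B1–B3 below, which are weaker than the framework of [6], we construct an explicit $\xi_*$ such that

$$|e(2|1)-\Phi(\xi_*)|\le C\Big(\frac1n+\frac np\Big)\Phi(-|\xi_*|)\tag{3}$$

whenever $\xi_0^2\le n^2(\tau_n-C)$, where

$$\tau_n=\tfrac14\log n+\tfrac12\log\log n.$$

This covers every $\gamma\in[1/3,1)$. The restriction cannot be dropped. If $\xi_0^2\asymp p/n$, $p\le e^n$ and $\xi_0^2\ge n^2(\tau_n+C)$, then (3) fails, because rare samples with a strongly negative $\hat\alpha$ dominate the tail. We find the exponent of their contribution.

We also consider *truncated MLDA*, in which $\hat\alpha$ in (1) is replaced by $\max(\hat\alpha,0)$, and we write $e_+(2|1)$ for its EPMC. Truncation of the weight is already part of the estimator in [10]. For this rule we prove (3) with no restriction on $\xi_0$ beyond B1–B3.

Several of our tools are classical. For fixed $A$ we treat $W(A)$ as a Gaussian quadratic form, as Moran [13] did for known $\Sigma$. We approximate its tail by exponential tilting and a signed root; see Bahadur and Rao [1], Lugannani and Rice [11] and, for quadratic forms, Marsh [12]. The additional work is to average over the random matrix $S^*$, including its rare values, without losing relative accuracy.

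Section 2 studies $S^*$, and Section 3 establishes the two main theorems. Section 4 determines how accurate $\Phi(\xi_0)$ is and compares MLDA with the Euclidean rule. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2. Finite-sample properties of the estimator $S^*$

Fix $K\ge1$. We assume throughout that

- **B1:** $K^{-1}\le N_1/N_2\le K$, $\ n\ge C_0$ and $p\ge C_0n$;
- **B2:** $\lambda_1\le Ka_1$;
- **B3:** $\delta'\delta\le K\operatorname{tr}\Sigma/n$.

Here $C_0$ is a sufficiently large constant depending only on $K$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, also depend only on $K$ and may change from line to line. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. Put

$$q=p/n,\qquad \eta=1/n+n/p.$$

The rules and approximations are invariant under a common rescaling of the data, so **in all lemmas and proofs we take $a_1=1$**. Then

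$$1\le a_2\le K,\quad m\asymp n^{-1},\quad |b|\le m/2,\quad |u|\le Cq,\quad v\asymp q,\quad \xi_0^2\le C|u|.\tag{4}$$

Write $nS=XX'$, where the columns $X_1,\dots,X_n$ of $X$ are independent $N_p(0,\Sigma)$ vectors, independent of $(d,y)$. Let $P$ be the orthogonal projector onto their span. Set $G=X'X$, $g=\operatorname{tr}G/n$ and $\Theta=G/g-I$. Then

$$r:=\frac{\hat a_2}{\hat a_1^2}=\frac{p\operatorname{tr}\Theta^2}{(n-1)(n+2)}.\tag{5}$$

Since $p>n$, the matrix $S^*$ is a positive multiple of $I+\theta XX'/g$, where $\theta=(r-1)/(1+r/p)$. It is almost surely nonsingular, because the determinant of the numerator in (1) is a nonzero polynomial in $X$. By the Woodbury identity, $S^{*-1}$ is a positive multiple of $A(\hat\rho)$, where

$$A(s)=I-\frac sgX(I+s\Theta)^{-1}X',\qquad \hat\rho=\frac{\theta}{1+\theta}=\frac p{p+1}\Big(1-\frac1r\Big).$$

Truncated MLDA corresponds to $A(\max(\hat\rho,0))$. The population counterpart of $\hat\rho$ is

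$$\rho=1-a_1^2/a_2\in[0,1).$$

Small values of $r$ make $A(\hat\rho)$ large. If $16n^2/p\le r\le1/2$, then (5) gives $\|\Theta\|\le r/2$. On the range of $P$, the eigenvalues of $A(\hat\rho)^{-1}$ are $\{r(1+1/p)-(1-r)e\}/(1+r/p)$, where $e$ runs through the eigenvalues of $\Theta$. These lie in $[r/3,2r]$. Hence

$$A(\hat\rho)\ge\frac{P}{2r},\qquad \|A(\hat\rho)\|\le\frac3r\qquad\text{if }\ \frac{16n^2}p\le r\le\frac12.\tag{6}$$

Let $\Theta_1=G/p-I$, $\Theta_2=X'\Sigma X/(pa_2)-I$ and

$$\Omega=\{\|\Theta_1\|\le1/20,\ \|\Theta_2\|\le1/20\}.$$

On $\Omega$ we have $\|\Theta\|\le1/9$, and so $\|A(s)\|\le3$ for $|s|\le1$.

**Lemma 1.**

(i) *$\Pr(\Omega^c)\le e^{-cp}$. For each fixed $k$, the variables $\|\Theta_1\|$ and $\|\Theta_2\|$ have $L^k$ norms $O(q^{-1/2})$.*

(ii) *For $0<\varepsilon\le1/2$,*

$$\Pr(r\le\varepsilon)\le\pi(\varepsilon):=\min\{e^{-cn^2},(5\varepsilon)^{n(n-1)/4}\}+e^{-cp}.$$

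(iii) *For $n^2/p\le\varepsilon\le1/2$, we have $\Pr(r\le\varepsilon)\ge(c\varepsilon)^{n(n+1)/4}$.*

*Proof.* (i) For a unit vector $w$, both $w'Gw$ and $w'X'\Sigma Xw$ have the form $\sum_{j\le p}c_j\zeta_j^2$, with independent standard normal $\zeta_j$ and $0\le c_j\le K^2$. Such a sum deviates from its mean by more than $2(s\sum c_j^2)^{1/2}+2s\max c_j$ with probability at most $2e^{-s}$ [9, Lemma 1]. A union bound over a $1/4$-net of at most $9^n$ unit vectors gives

$$\|\Theta_i\|\le C\{\sqrt{(n+s)/p}+(n+s)/p\}$$

with probability at least $1-2e^{-s}$. Both claims follow.

(ii) Let $V=\sum_{i<j}G_{ij}^2/(0.95p)$ and $k=n(n-1)/2$. Given $X_1,\dots,X_{j-1}$, the vector $(G_{ij})_{i<j}$ is centred normal. Its covariance is the leading block of order $j-1$ of $X'\Sigma X$. The event that this block is at least $0.95pI$ depends only on those columns, and it contains $\Omega$. Integrating out $X_n,X_{n-1},\dots$ in turn gives

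$$E[e^{-sV};\Omega]\le(1+2s)^{-k/2},\qquad s\ge0.$$

On $\Omega$ we have $g\le1.05p$, so (5) gives $r\ge2V/(3k)$. Put $z=3\varepsilon/2\le3/4$ and $1+2s=1/z$. Markov's inequality yields $\Pr(r\le\varepsilon,\Omega)\le(ze^{1-z})^{k/2}$, which proves (ii).

(iii) Write $X_j=\Sigma^{1/2}z_j$, and let $Q_j$ project onto the span of $\Sigma z_1,\dots,\Sigma z_{j-1}$. With $\varepsilon_1=\varepsilon/(16K+4)$, consider the events

$$\mathcal E_j=\{|Q_jz_j|^2\le n\varepsilon_1,\ \ (G_{jj}-p)^2\le np\varepsilon_1\}.$$

On $\mathcal E_1\cap\dots\cap\mathcal E_j$, the leading block $G_{(j)}$ of $G$ satisfies

$$\operatorname{tr}(G_{(j)}-pI)^2\le(4K+1)jnp\varepsilon_1\le p^2/8.$$

This follows by induction, since the bound for $j$ implies $\|G_{(j)}\|\le2p$ and hence $\sum_{i\le j}G_{i,j+1}^2\le2Kp|Q_{j+1}z_{j+1}|^2$. For $j=n$ we obtain $g\ge p/2$ and $g^2\operatorname{tr}\Theta^2\le\operatorname{tr}(G-pI)^2\le n^2p\varepsilon/4$. Thus $r\le\varepsilon$.

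Given $z_1,\dots,z_{j-1}$, the first condition in $\mathcal E_j$ has probability at least $(c\varepsilon)^{(j-1)/2}$. Condition also on $Q_jz_j=w$, where $|w|^2\le n$. Then

$$G_{jj}=w'\Sigma w+\sum_i(\sigma_i\zeta_i^2+2\beta_i\zeta_i),$$

where the $\zeta_i$ are independent standard normal, $0\le\sigma_i\le K$, $\sum\sigma_i=p+O(n)$ and $\sum\beta_i^2\le K^2n$. The mean is $p+O(\sqrt p)$, the variance is of order $p$, and the third absolute central moments sum to $O(p)$. By the Berry–Esseen theorem [3, Section XVI.5], the distribution function is within $C/\sqrt p$ of the corresponding normal one. The second condition therefore has probability at least

$$\{c\min(\sqrt{np\varepsilon_1},\sqrt p)-C\}/\sqrt p\ge c\sqrt\varepsilon,$$

because the minimum is at least $cn$. Multiplying over $j$ proves (iii). □

We measure how much of the signal lies in the span of the sample by

$$T=\sum_{i\ge0}(2K)^{-2i}|P\Sigma^i\delta|^2.$$

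**Lemma 2.** *There is $c_0>0$ such that, after an adjustment of the constants in $\pi$,*

$$E[e^{c_0nT};\Omega]\le2^n,\qquad E[e^{c_0nT};\Omega,\ r\le\varepsilon]\le2^n\pi(\varepsilon)\quad(0<\varepsilon\le1/2).$$

*In particular, $E[e^{sT};\Omega]\le e^{Cs}$ for $0\le s\le c_0n$.*

*Proof.* On $\Omega$ we have $P\le2XX'/p$. So $nT\le\operatorname{tr}X'FX$, where

$$F=\frac2q\sum_{i\ge0}(2K)^{-2i}\Sigma^i\delta\delta'\Sigma^i,\qquad \operatorname{tr}F\le8K/3.$$

Take $c_0=1/(12K^2)$, so that $\operatorname{tr}(2c_0F\Sigma)\le1/2$. Multiplying the density of $X$ by $\exp(c_0\operatorname{tr}X'FX)$ changes the covariance of its columns to $\tilde\Sigma=(\Sigma^{-1}-2c_0F)^{-1}$. The total mass becomes $\det(I-2c_0F\Sigma)^{-n/2}\le2^{n/2}$.

Since $\Sigma\le\tilde\Sigma\le2\Sigma$, the matrix $\tilde\Sigma$ satisfies B2 with $2K$. As $r$ is scale invariant, Lemma 1(ii) applies to it. The last claim follows from Jensen's inequality. □

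## 3. Approximation of the EPMC with relative error

We first define $\xi_*$. Let $\omega=m+1/(N_1N_2)$ and $D(s)=1+2bs-\omega s^2$. On the interval where $D(t\lambda_1)>0$, put

$$\psi(t)=-\frac12\log\det D(t\Sigma)-\frac t2\,\delta'\Big\{I-\Big(1+\frac1{N_1}\Big)t\Sigma\Big\}D(t\Sigma)^{-1}\delta.$$

By (A.1) in the Appendix, this is the convex function $\log E[e^{-tW(I)}]$. Let $t_0$ be its minimizer, and define

$$\xi_1=-\operatorname{sgn}(u)\sqrt{-2\psi(t_0)},\qquad \xi_*=\xi_1+\frac{\kappa}{\sqrt v},\tag{7}$$

where

$$\kappa=\frac{n\rho}{\operatorname{tr}\Sigma}\Big(u_1-\frac uv\,v_1+\frac{\rho a_2}{2a_1}\,u\Big),\tag{8}$$

$$u_1=\tfrac12\delta'\Sigma\delta+b\operatorname{tr}\Sigma^2,\qquad v_1=\delta'\Sigma^2\delta+m\operatorname{tr}\Sigma^3.$$

The step from $\xi_0$ to $\xi_1$ accounts for the fluctuations of the sample means, and $\kappa$ accounts for the use of $S^*$.

Call a symmetric matrix $A=A(X)$ *admissible* if $A-I=P(A-I)P$. Every $A(s)$ is admissible. Put

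$$u_A=\tfrac12\delta'A\delta+b\operatorname{tr}A\Sigma,\qquad v_A=\delta'A\Sigma A\delta+m\operatorname{tr}(A\Sigma)^2,$$

$$\psi_A(t)=\log E[e^{-tW(A)}\mid X],\qquad \xi_A=-\operatorname{sgn}(u_A)\sqrt{-2\min\psi_A},$$

$$\kappa_A=u-u_A-\frac u{2v}(v-v_A).$$

The next three lemmas are proved in the Appendix. The first is conditional on $X$.

**Lemma 3.** *We have $t_0=(u/v)\{1+O(n^{-1})\}$ and $\xi_1=\xi_0\{1+O(n^{-1})\}$. If $A$ is admissible and $\|A\|\le3$, then*

(i) $\ |\Pr(W(A)\le0\mid X)-\Phi(\xi_A)|\le Cn^{-1}\Phi(-|\xi_A|)$;

(ii) $\ \sqrt v\,|\xi_A-\xi_1|\le C(1+T)$ *and* $|\sqrt v(\xi_A-\xi_1)-\kappa_A|\le C\eta(1+T)^2$.

Since $|\kappa|\le C$ and $|\xi_1|\le C\sqrt q$, the usual bounds for the normal tail give

$$\Phi(-|\xi_*|)\asymp\Phi(-|\xi_1|)\asymp\frac{e^{-\xi_1^2/2}}{1+|\xi_0|}\ge e^{-Cq}.\tag{9}$$

As $p=nq$, each term $e^{-cp}$ below is therefore at most $n^{-1}\Phi(-|\xi_*|)$.

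The second lemma averages over $X$ when the weight is kept bounded.

**Lemma 4.** *Let $\tilde\rho$ be either $\max(\hat\rho,0)$ or $\hat\rho\,1\{r>1/2\}$. Then*

$$|\Pr\{W(A(\tilde\rho))\le0\}-\Phi(\xi_*)|\le C\eta\,\Phi(-|\xi_*|).$$

The third treats the samples with $r\le1/2$. For $u\ne0$, put

$$J=\Pr(uW^*\le0,\ r\le1/2),\qquad \varepsilon_0=n^{3/2}/|u|.$$

**Lemma 5.**

(i) *If $\varepsilon_0\le1/4$, then $J\le e^{-\xi_1^2/2-cn^2}+e^{Cn^2}\varepsilon_0^{\,n(n-1)/4}$.*

(ii) *If $\xi_0^2\ge n^2$ and $p\le e^n$, then $J\ge e^{-Cn^2}\varepsilon_0^{\,n^2/4}$.*

We now combine these results. MLDA agrees with the second rule of Lemma 4 when $r>1/2$, so

$$|e(2|1)-\Phi(\xi_*)|\le C\eta\,\Phi(-|\xi_*|)+\pi(1/2).\tag{10}$$

When $r\le1/2$, that rule uses $W(I)$, which is independent of $r$. For $u\ne0$, Lemma 3(i) and (9) give

$$\Pr(uW(I)\le0,\ r\le1/2)\le C\pi(1/2)\Phi(-|\xi_*|).$$

The discriminant functions have no atoms, so we obtain

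$$e(2|1)=\Phi(\xi_*)+\operatorname{sgn}(u)J+O\{\eta\,\Phi(-|\xi_*|)\}.\tag{11}$$

**Theorem 1.** *Assume B1–B3. There are constants $C,C_1$, depending only on $K$, such that*

$$|e_+(2|1)-\Phi(\xi_*)|\le C\Big(\frac1n+\frac np\Big)\Phi(-|\xi_*|),$$

*and the same bound holds for $e(2|1)$ whenever $\xi_0^2\le n^2(\tau_n-C_1)$.*

*Proof.* The first claim is contained in Lemma 4. For the second, write $\xi_0^2=zn^2$. If $z$ is below a sufficiently small constant $c_1$, then (9) and (10) suffice.

Let $c_1\le z\le\tau_n-C_1$. By (4), $\varepsilon_0\le C/(z\sqrt n)\le1/4$, so Lemma 5(i) applies. Its first term is $O\{n^{-1}\Phi(-|\xi_*|)\}$ by (9). The ratio of its second term to $\Phi(-|\xi_*|)$ is at most $\exp[n^2\{h(z)+C\}]$, where

$$h(z)=\frac z2-\frac18\log n-\frac14\log z.$$

The function $h$ is convex, and $h(c_1)\to-\infty$ as $n\to\infty$. For large $n$ we also have $h(\tau_n-C_1)\le1-C_1/2$. Choosing $C_1$ and then $C_0$ large makes the ratio at most $e^{-n^2}$ on the whole interval. Now apply (11). □

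To show that the range is sharp, we exclude near-cancellation in $u$ by the condition

- **B4:** $|u|\ge K^{-1}\operatorname{tr}\Sigma/n$.

Under B1–B3, this amounts to $\xi_0^2\asymp p/n$.

**Theorem 2.** *Assume B1–B3, $\xi_0^2\ge n^2$ and $p\le e^n$. Then*

$$\min\{e(2|1),1-e(2|1)\}=\Phi(-|\xi_*|)\{1+O(\eta)\}+\exp\Big\{-\frac{n^2}4\log\frac{|u|}{n^{3/2}a_1}+O(n^2)\Big\}.\tag{12}$$

*If B4 also holds, the last term is*

$$\exp\Big\{-\frac{n^2}4\log\frac p{n^{5/2}}+O(n^2)\Big\}.$$

*In that case there is $C_2$, depending only on $K$, such that this term exceeds $e^{n^2}\Phi(-|\xi_*|)$ whenever $\xi_0^2\ge n^2(\tau_n+C_2)$.*

*Proof.* By (4), $e^{-n}\le\varepsilon_0\le Cn^{-1/2}$ and $|\xi_0|\le e^n$. Lemma 5 and (9) give

$$e^{-Cn^2}\varepsilon_0^{\,n^2/4}\le J\le\eta\,\Phi(-|\xi_*|)+e^{Cn^2}\varepsilon_0^{\,n^2/4}.$$

The sign of $\xi_*$ is opposite to that of $u$, so (12) follows from (11).

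Under B4 we have $|u|\asymp q\asymp\xi_0^2=zn^2$, which gives the stated form of the last term. Its ratio to $\Phi(-|\xi_*|)$ is at least $\exp[n^2\{h(z)-Cz/n-C\}]$. The expression in braces is increasing for $z\ge1$. It exceeds 1 at $z=\tau_n+C_2$ if $C_2$ and then $C_0$ are large. □

## 4. Accuracy of $\Phi(\xi_0)$ and comparison of the rules

We first recover (2), with a rate and with no upper limit on $p$.

**Corollary 1.** *Under B1–B3, $\ |e(2|1)-\Phi(\xi_0)|\le C(1/n+\sqrt{n/p})$.*

*Proof.* Use (10), $\xi_1=\xi_0\{1+O(n^{-1})\}$ and $|\xi_*-\xi_1|\le Cq^{-1/2}$. □

The relative accuracy depends on the growth of $p$. Let $e_I(2|1)=\Pr(W(I)\le0)$ be the EPMC of the Euclidean rule. In the next statement the implied constants may depend on the sequence. Condition B4 and $u>0$ hold, for example, when $N_1\ge N_2$ and $\delta'\delta\asymp\operatorname{tr}\Sigma/n$.

**Corollary 2.** *Let $p\to\infty$ with $n\asymp p^\gamma$, $0<\gamma<1$. Assume B1–B4 and $u>0$.*

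(i) *If $\gamma>1/2$, then $e(2|1)=\Phi(\xi_0)\,e^{u\kappa/v}\{1+O(n/p+p/n^2)\}$.*

(ii) *If $\gamma\ge1/3$, then $e(2|1)=e_I(2|1)\,e^{u\kappa/v}\{1+O(\eta)\}$. For $e_+(2|1)$ this holds for every $\gamma\in(0,1)$.*

(iii) *If $1/3\le\gamma<1/2$ and $N_1=N_2$, then $\log\{e(2|1)/\Phi(\xi_0)\}\asymp p/n^2\to\infty$.*

(iv) *If $\gamma<1/3$, then*

$$\log e(2|1)=-\Big(\frac1{4\gamma}-\frac58\Big)n^2\log n+O(n^2),$$

*whereas $\log e_+(2|1)\sim\log\Phi(\xi_0)\asymp-n^{1/\gamma-1}$.*

*Proof.* For $z\le-1$ we have $(\log\Phi)'(z)=|z|+O(1/|z|)$. Since $|\xi_0|\asymp\sqrt q$, Lemma 3 gives

$$\log\frac{\Phi(\xi_*)}{\Phi(\xi_1)}=\frac{u\kappa}v+O(\eta),\qquad \log\frac{\Phi(\xi_1)}{\Phi(\xi_0)}=\frac{\xi_0^2-\xi_1^2}2+O(n^{-1})=O(p/n^2).$$

It also gives $e_I(2|1)=\Phi(\xi_1)\{1+O(n^{-1})\}$. Parts (i), (ii) and (iv) now follow from Theorems 1 and 2.

For (iii) we have $b=0$, and we use the functions $f,\tilde f$ in (A.2). For bounded real $s$, we have $f(s)\ge s^2/(2N_1^2)$. Also $\tilde f(s)\ge0$, because $\omega s(1-s)\le\omega/4\le1/N_1$. Hence $\psi(t_0)\ge-\xi_0^2/2+ct_0^2p/n^2$. As $t_0\asymp1$, this gives $\xi_0^2-\xi_1^2\ge cp/n^2$. □

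The factor $e^{u\kappa/v}$ can lie on either side of 1. In the setting of Corollary 2, let $N_1=N_2$ and $\kappa_0=n\rho^2a_2u/(2pa_1^2)$, so that $u\kappa_0/v\asymp\rho^2$.

- If $\delta'\Sigma^i\delta=a_i\delta'\delta$ for $i=1,2$, then $u_1=a_1u$ and $v_1/v\ge a_2/a_1$. So (8) gives $\kappa\le-\kappa_0$.
- If $\Sigma\delta=\lambda_1\delta$, then $u_1=\lambda_1u$ and $v_1\le\lambda_1v$. So $\kappa\ge\kappa_0$.

When $\gamma\ge1/3$ and $\rho$ stays away from zero, MLDA thus beats the Euclidean rule by a constant factor in the first case and loses by a constant factor in the second. In both cases $e(2|1)/\Phi(\xi_0)$ stays away from 1 even for $\gamma>1/2$.

## 5. Conclusions

Under B1–B3, the approximation $\Phi(\xi_*)$ has relative error $O(1/n+n/p)$ in both tails. For truncated MLDA there is no upper limit on $p$. For the original rule the bound holds up to $\xi_0^2=n^2\{\tau_n-O(1)\}$, and this limit is sharp under B4 and $p\le e^n$. Past it, in the setting of Corollary 2(iv), truncating $\hat\alpha$ improves even the order of the error exponent.

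We have not computed numerical values for the constants, and we do not claim that the rate $1/n+n/p$ is optimal. Non-normal populations and signals stronger than B3 allows are not covered.

## Appendix

Two auxiliary results precede the proofs of Lemmas 3–5. For admissible $A$, define $R_A$ by

$$\psi_A(z)=-zu_A+\tfrac12z^2v_A+R_A(z).$$

**Lemma A.1.** *Let $A$ be admissible with $\|A\|\le L$, where $L\ge1$. Then $R_A$ is analytic on the complex disc $L|z|\le c\sqrt n$, and there*

(i) $\ |R_A(z)|\le Cn^{-1}v_A|z|^2(1+L^2|z|^2)$;

(ii) $\ |R_A(z)-R_I(z)|\le Cn^{-1}(1+T)L^2|z|^2(1+L^2|z|^2)$.

*Moreover,*

(iii) $\ |u_A-u|\le CL(1+T)$ *and* $|v_A-v|\le CL^2(1+T)$.

*Proof.* Let $h_j$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, so that $|h_j|\le KL$. In an orthonormal eigenbasis, let $d_j,y_j,\delta_j$ be the coordinates of $\Sigma^{-1/2}d$, $\Sigma^{-1/2}y$, $\Sigma^{-1/2}\delta$. Then $W(A)=\sum h_jd_jy_j$. Given $X$, the pairs $(d_j,y_j)$ are independent and normal, with mean $\delta_j(1,1/2)$ and covariance

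$$\Xi=\begin{pmatrix}m&b\\ b&1+m/4\end{pmatrix},\qquad\det\Xi=\omega.$$

A bivariate Gaussian integral gives

$$\log E[e^{-sd_jy_j}\mid X]=-\frac12\log D(s)-\frac{\delta_j^2\,s\{1-(1+1/N_1)s\}}{2D(s)}.\tag{A.1}$$

Therefore $R_A(z)=\sum_j\{f(zh_j)+\delta_j^2\tilde f(zh_j)\}$, where

$$f(s)=-\frac12\log D(s)+bs-\frac{ms^2}2,\qquad \tilde f(s)=\frac{s^2\{1/N_2-(\omega+2b)s+\omega s^2\}}{2D(s)}.\tag{A.2}$$

For $|s|\le c\sqrt n$ we have $|D(s)-1|\le1/2$. Since $\omega-m=O(n^{-2})$, on this disc

$$n|f(s)|+|\tilde f(s)|\le Cn^{-1}|s|^2(1+|s|^2).$$

This proves (i), because $v_A=\sum(\delta_j^2+m)h_j^2$.

Cauchy's inequality on the circles of radii $1$ and $c\sqrt n$ bounds the Taylor coefficients of $f$ and $\tilde f$:

$$n|f_l|+|\tilde f_l|\le Cn^{-1}(C/\sqrt n)^{\max(l-4,0)}.$$

Also,

$$R_A(z)=\sum_{l\ge2}z^l\{f_l\operatorname{tr}(A\Sigma)^l+\tilde f_l\,\delta'(A\Sigma)^{l-1}A\delta\}.$$

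Substitute $A=I-B$, where $B=PBP$ and $\|B\|\le2L$, and expand the products. Each product containing $B$ has rank at most $n$. In the quadratic form, each such term has the shape $\delta'\Sigma^iP\cdots P\Sigma^j\delta$, and $|P\Sigma^i\delta|\le(2K)^i\sqrt T$. Thus, for $l\ge1$,

$$|\operatorname{tr}(A\Sigma)^l-\operatorname{tr}\Sigma^l|\le n(8KL)^l,\qquad |\delta'(A\Sigma)^{l-1}A\delta-\delta'\Sigma^{l-1}\delta|\le T(8KL)^l.$$

Summing the series gives (ii). The cases $l=1,2$ give (iii). □

**Lemma A.2.** *Let $\tilde\rho$ be as in Lemma 4, and let $B=I-A(\tilde\rho)$. If $F$ is a nonrandom matrix whose singular values have sum $O(q)$, then both*

$$\Big(\operatorname{tr}FB-\frac\rho p\operatorname{tr}X'FX\Big)1_\Omega\quad\text{and}\quad\Big(\operatorname{tr}FB\Sigma B-\frac{\rho^2a_2}p\operatorname{tr}X'FX\Big)1_\Omega$$

*have $L^4$ norm $O(\eta)$.*

*Proof.* The estimators $\hat a_1,\hat a_2$ are unbiased, with variances $2a_2/(np)$ and $O\{a_2^2/n^2+a_4/(np)\}$ [14]. A polynomial $Q$ of degree $l$ in Gaussian variables satisfies $\|Q\|_k\le(k-1)^{l/2}\|Q\|_2$ for $k\ge2$ [7, Chapter 5]. Hence $\|\hat a_i-a_i\|_8\le C/n$ for $i=1,2$.

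Both choices of $\tilde\rho$ satisfy $|\tilde\rho|\le1$. Since $a_2\ge1$, they also satisfy $|\tilde\rho-\rho|\le2|r-a_2|+1/p$. It follows that $\|(\tilde\rho-\rho)1_\Omega\|_8\le C/n$.

With $M=(\tilde\rho/\hat a_1)(I+\tilde\rho\Theta)^{-1}$, we have

$$B=p^{-1}XMX',\qquad B\Sigma B=p^{-1}a_2XM(I+\Theta_2)MX'.$$

On $\Omega$ we have $\|\Theta-\Theta_1\|\le C|\hat a_1-1|$, and so

$$M=\rho I-\rho^2\Theta_1+M_1,\qquad M(I+\Theta_2)M=\rho^2I-2\rho^3\Theta_1+\rho^2\Theta_2+M_2,$$

where

$$\|M_i\|\le C(|\tilde\rho-\rho|+|\hat a_1-1|+\|\Theta_1\|^2+\|\Theta_2\|^2).$$

By Lemma 1(i), $\|M_i\|1_\Omega$ has $L^8$ norm $O(\eta)$.

By the singular value decomposition and Minkowski's inequality, it suffices to take $F=qw_2w_1'$ with unit vectors $w_1,w_2$. Put $g_j=X'w_j$, so that $\operatorname{tr}FB=g_1'Mg_2/n$. The variable $|g_1||g_2|/n$ is bounded in $L^8$, which takes care of $M_1$ and $M_2$. It remains to prove $\|g_1'\Theta_ig_2/n\|_4\le C\eta$.

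Write $X=\Sigma^{1/2}Z$. Then $p\Theta_i=Z'\Lambda Z-(\operatorname{tr}\Lambda)I$, with $\Lambda=\Sigma$ or $\Lambda=\Sigma^2/a_2$. Let $\Lambda_0$ be the compression of $\Lambda$ to the orthogonal complement of $\Sigma^{1/2}w_1$ and $\Sigma^{1/2}w_2$. The matrix $\Lambda-\Lambda_0$ has rank at most 4 and bounded norm. Its contribution to $\Theta_i$ therefore has operator norm $O(n/p)$ in $L^8$.

The matrix $Z'\Lambda_0Z$ is independent of $(g_1,g_2)$. Given these vectors, $g_1'\{Z'\Lambda_0Z-(\operatorname{tr}\Lambda_0)I\}g_2$ is a sum of at most $p$ independent centred terms, each with $L^4$ norm $O(|g_1||g_2|)$. Its contribution to $\|g_1'\Theta_ig_2/n\|_4$ is thus $O(p^{-1/2})$, and $p^{-1/2}\le\eta$. □

**Proof of Lemma 3.** We condition on $X$. The matrix $\Sigma^{1/2}A\Sigma^{1/2}-\Sigma$ has rank at most $n$ and bounded norm. Hence $\sum h_j^2\ge(\sqrt p-C\sqrt n)^2\ge p/2$. Consequently $v_A\asymp q$, and also $|u_A|\le Cq$.

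For $0\le s\le1$, let $\chi_s=(1-s)\psi+s\psi_A$. Let $u(s)$ and $v(s)$ be the corresponding combinations of $u,u_A$ and of $v,v_A$. Let $t(s)$ minimize the convex function $\chi_s$, and put $\xi(s)=-\operatorname{sgn}(u(s))\{-2\chi_s(t(s))\}^{1/2}$.

Lemma A.1(i) and Cauchy's inequality show that $\chi_s''=v(s)\{1+O(n^{-1})\}$ on any fixed bounded interval. Since $\chi_s(0)=0$, $\chi_s'(0)=-u(s)$ and $|u(s)|\le Cv(s)$, we get

$$t(s)=\frac{u(s)}{v(s)}\{1+O(n^{-1})\},\qquad \xi(s)=-t(s)\sqrt{v(s)}\,\{1+O(n^{-1})\}.\tag{A.3}$$

The case $s=0$ gives the claims about $t_0$ and $\xi_1$.

(i) Write $W=W(A)$, $t=t(1)$ and $\sigma^2=\psi_A''(t)\asymp q$. Under the law with density $e^{-tW-\psi_A(t)}$, the variable $W$ has mean 0 and variance $\sigma^2$. Denote expectation under this law by $E_t$, and let $\varphi(s)=E_t[e^{-isW}]$.

Lemma A.1(i) and Cauchy's inequality give $|R_A'''(z)|\le Cq(1+|z|)/n$ for $|z|\le c\sqrt n$. So, for a small constant $c_2$ and $|s|\le c_2\sqrt n$,

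$$|\log\varphi(s)+\sigma^2s^2/2|\le Cqn^{-1}|s|^3(1+|s|)\le\sigma^2s^2/4.$$

In this range, therefore,

$$|\varphi(s)-e^{-\sigma^2s^2/2}|\le Cqn^{-1}|s|^3(1+|s|)e^{-\sigma^2s^2/4}.$$

For larger $|s|$, note that $(d,y)$ is still normal under the tilted law. Thus $W$ is a linear combination of independent noncentral chi-square variables, and removing the noncentralities can only increase $|\varphi|$. The roots of $D$ are real and have moduli of order $\sqrt n$. Hence, for all real $s$,

$$|\varphi(s)|\le\prod_j\Big|\frac{D((t+is)h_j)}{D(th_j)}\Big|^{-1/2}\le\prod_j\Big(1+\frac{cs^2h_j^2}n\Big)^{-1/2}\le\Big(1+\frac{cs^2}n\Big)^{-cp}.$$

The last step holds because at least $cp$ of the $h_j^2$ exceed $1/4$. By Fourier inversion, the tilted distribution function of $W$ differs from that of $N(0,\sigma^2)$ by at most

$$\frac1{2\pi}\int\frac{|\varphi(s)-e^{-\sigma^2s^2/2}|}{|s|}\,ds\le\frac C{n\sqrt q}+Ce^{-cp}\le\frac C{n\sqrt q}.$$

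Suppose $t\ge0$. The function $w\mapsto e^{tw}1\{w\le0\}$ has total variation at most 2. With $\mathcal M(z)=e^{z^2/2}\Phi(-z)$, it follows that

$$\Pr(W\le0)=e^{\psi_A(t)}E_t[e^{tW};W\le0]=e^{-\xi_A^2/2}\Big\{\mathcal M(t\sigma)+O\Big(\frac1{n\sqrt q}\Big)\Big\}.$$

On $[0,\infty)$, the function $\mathcal M(z)\asymp1/(1+z)$ is decreasing and $z\mathcal M(z)$ is increasing. By (A.3), $t\sigma=|\xi_A|\{1+O(n^{-1})\}\le C\sqrt q$. The expression in braces is therefore $\mathcal M(|\xi_A|)\{1+O(n^{-1})\}$, which proves (i). For $t<0$, apply the same argument to $\Pr(W>0)$.

(ii) If $u=u_A=0$, then $\xi_A=\xi_1=\kappa_A=0$. Otherwise $u(s)$ has at most one zero, and $\xi(s)$ is continuous there by (A.3). Away from that zero, differentiation of $\xi(s)^2=-2\chi_s(t(s))$ gives $\xi(s)\xi'(s)=-(\psi_A-\psi)(t(s))$. By (A.3) and Lemma A.1(ii),

$$\xi'(s)=\frac{1+O(n^{-1})}{\sqrt{v(s)}}\Big\{u-u_A-\frac{t(s)}2(v-v_A)+O\Big(\frac{1+T}n\Big)\Big\}.$$

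Lemma A.1(iii) shows that the expression in braces is $O(1+T)$. It also gives

$$\sqrt{v/v(s)}=1+O\{(1+T)/q\},\qquad t(s)=u/v+O\{\eta(1+T)\}.$$

Integration over $[0,1]$ proves both bounds. □

**Proof of Lemma 4.** Let $A=A(\tilde\rho)=I-B$. Lemma 3 applies on $\Omega$. Put $Y=\sqrt v(\xi_A-\xi_*)$ on $\Omega$, and $Y=0$ elsewhere. With $\Gamma=\delta\delta'+m\Sigma$, we have $v_A=\operatorname{tr}\Gamma A\Sigma A$, and so

$$\kappa_A=\operatorname{tr}F_1B+\operatorname{tr}F_2B\Sigma B,\qquad F_1=\tfrac12\delta\delta'+b\Sigma-\frac uv\Sigma\Gamma,\qquad F_2=\frac u{2v}\Gamma.$$

Both matrices satisfy the hypothesis of Lemma A.2. The variable

$$\bar\kappa=p^{-1}\operatorname{tr}X'(\rho F_1+\rho^2a_2F_2)X$$

is an average of $n$ independent variables with bounded fourth moments. Its mean is exactly $\kappa$, by (8). Thus $\|\bar\kappa-\kappa\|_4\le Cn^{-1/2}$.

Lemmas 2, 3(ii) and A.2 give $\|Y-(\bar\kappa-\kappa)1_\Omega\|_4\le C\eta$ and $|Y|\le C(1+T)1_\Omega$. Together with Lemmas 1(i) and 2 and the Cauchy–Schwarz inequality, these yield

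$$|EY|\le C\eta,\qquad E[e^{C|Y|}]=O(1),\qquad E[Y^2e^{C|Y|}]=O(\eta).\tag{A.4}$$

Let $\phi=\Phi'$. Since $1+|\xi_*|\le C\sqrt v$, we have $\phi(\xi_*)\le C\sqrt v\,\Phi(-|\xi_*|)$. For $z$ between $\xi_*$ and $\xi_A$ we also have $\phi(z)\le\phi(\xi_*)e^{C|Y|}$. Taylor's formula gives, on $\Omega$,

$$\Big|\Phi(\xi_A)-\Phi(\xi_*)-\frac{\phi(\xi_*)}{\sqrt v}Y\Big|\le CY^2e^{C|Y|}\Phi(-|\xi_*|),$$

$$\Phi(-|\xi_A|)\le Ce^{C|Y|}\Phi(-|\xi_*|).$$

Insert these bounds in Lemma 3(i), take expectations and use (A.4). The event $\Omega^c$ contributes at most $e^{-cp}$, which is negligible by (9). □

**Proof of Lemma 5.** By (4),

$$p\ge cn^{5/2}/\varepsilon_0,\qquad 16n^2/p\le Cn^{-1/2}\varepsilon_0\le\varepsilon_0/2.\tag{A.5}$$

Write $A=A(\hat\rho)$.

(i) The events $\Omega^c$ and $\{r\le\varepsilon_0\}$ contribute at most $e^{-cp}+\pi(\varepsilon_0)$. Cover the remaining values of $r$ by the intervals $(\varepsilon/2,\varepsilon]$, where $\varepsilon\in\{1/2,1/4,\dots\}$ and $\varepsilon\ge\varepsilon_0$. On such an interval, (6) gives $\|A\|\le L:=6/\varepsilon$. Choose

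$$t=\operatorname{sgn}(u)\min\{|t_0|,\ c_3\sqrt n\,\varepsilon\}.$$

If $c_3$ is small enough, Lemma A.1 gives

$$|\psi_A(t)-\psi(t)|\le C(1+T)(L|t|+L^2t^2)\le c_0n(1+T).$$

Markov's inequality, applied conditionally on $X$, and Lemma 2 now yield

$$\Pr(uW^*\le0,\ \varepsilon/2<r\le\varepsilon,\ \Omega)\le e^{\psi(t)+Cn}\pi(\varepsilon).\tag{A.6}$$

By convexity and Lemma 3, $\psi(t)\le(t/t_0)\psi(t_0)\le-|tu|/3$.

We sum (A.6) over $\varepsilon$. There are at most $1/\varepsilon_0$ intervals, so by (A.5) all the terms $e^{-cp}$ together contribute at most $\varepsilon_0^{\,n^2}$. Apart from these terms, the intervals with $t=t_0$ contribute at most

$$e^{-\xi_1^2/2+Cn}\sum_\varepsilon\min\{e^{-cn^2},(5\varepsilon)^{n(n-1)/4}\}\le e^{-\xi_1^2/2-cn^2}.$$

For any other interval, put $z=\varepsilon/\varepsilon_0\ge1$. Then $|tu|=c_3n^2z$, and the contribution is at most

$$e^{Cn-cn^2z}(5z\varepsilon_0)^{n(n-1)/4}\le z^{-1}e^{Cn^2}\varepsilon_0^{\,n(n-1)/4}.$$

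The values $z^{-1}$ sum to at most 2, which proves (i).

(ii) Here $e^{-n}\le\varepsilon_0\le Cn^{-1/2}$, so $\varepsilon_0^{\,n(n\pm1)/4}=e^{O(n^2)}\varepsilon_0^{\,n^2/4}$. Let

$$\mathcal E=\Omega\cap\{16n^2/p\le r\le\varepsilon_0,\ T\le n^{3/2}\}.$$

By Lemmas 1 and 2 and (A.5),

$$\Pr(\mathcal E)\ge(c\varepsilon_0)^{n(n+1)/4}-e^{-cp}-\pi(Cn^{-1/2}\varepsilon_0)-2^ne^{-c_0n^{5/2}}\pi(\varepsilon_0).$$

Each subtracted term is at most $e^{-cn^2\log n}\varepsilon_0^{\,n^2/4}$. Hence $\Pr(\mathcal E)\ge e^{-Cn^2}\varepsilon_0^{\,n^2/4}$. It remains to show that, for $X\in\mathcal E$, each sign of $W=W(A)$ has conditional probability at least $e^{-Cn^2}$.

Fix such an $X$. We have $\sqrt v\le|u|\le n^{3/2}/r$. By (6) and Lemma A.1(iii), $|u_A|+\sqrt{v_A}\le Cn^{3/2}/r$. By (A.1), $W$ has mean $u_A$ and variance $O(v_A)$. Chebyshev's inequality gives a constant $C_3$ such that

$$\Pr(|W|\le C_3n^{3/2}/r\mid X)\ge1/2.\tag{A.7}$$

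Let $w=\Sigma X_1/(X_1'\Sigma X_1)^{1/2}$. Then $w'\Sigma^{-1}w=1$, and (6) and the definition of $\Omega$ give

$$w'Aw\ge\frac{|Pw|^2}{2r}\ge\frac{X_1'\Sigma X_1}{2r|X_1|^2}\ge\frac1{3r}.$$

Consider the shift $\Delta=\sqrt{3C_3}\,(\sqrt n\,w,\,-nw)$ of $(d,y)$. Its squared Mahalanobis length $\ell$, taken with respect to the covariance $\Xi\otimes\Sigma$, is $O(n^2)$. The average of the values of the bilinear form at $(d,y)+\Delta$ and $(d,y)-\Delta$ is

$$W-3C_3n^{3/2}w'Aw.$$

This is nonpositive on the event in (A.7). On that event, at least one of the two shifted points lies in $\mathcal D=\{(d,y):d'Ay\le0\}$.

The likelihood ratio of either shift has second moment $e^\ell$. By the Cauchy–Schwarz inequality,

$$\frac12\le\sum_\pm\Pr\{(d,y)\pm\Delta\in\mathcal D\mid X\}\le2e^{\ell/2}\Pr(W\le0\mid X)^{1/2}.$$

Thus $\Pr(W\le0\mid X)\ge e^{-Cn^2}$. Reversing the sign of the second component of $\Delta$ gives the same bound for $\Pr(W\ge0\mid X)$. □
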